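# Collective De-anonymization of Social Networks: a Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Fu, Wang and Lu match two correlated networks by minimizing their collective adjacency disagreement (CAD), which compares all distances up to $l$. Their main theorem asserts that the correct matching minimizes CAD once the mean degree exceeds a constant multiple of $(\log n)^{1/l}$. This theorem cannot be proved at full strength, because it is false for every $l\ge2$, even on Erdős–Rényi networks.**

**We give short, self-contained proofs of corrected statements. We keep the original upper bound on the edge probabilities and assume that the edge and node sampling rates $s,t$ are bounded away from zero. For $l\ge 2$ we also assume that all expected degrees have the same order. Let $d$ be the least expected degree. If $s^2td\ge(1+\epsilon)\log n$, then with high probability the correct matching is the unique minimizer. For $l\ge2$, the weaker condition $d\to\infty$ ensures that, with high probability, every minimizer is correct on all but a vanishing fraction of the nodes.**

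## I. Introduction

Removing names from a social network does not always protect its users, since an adversary may align it with a public network on the same population. Without pre-identified users, the usual attack looks for the matching under which the two edge sets differ least. Zhang, Fu, Wang and Lu [1] propose comparing multi-hop relations as well. In the notation of Section III, their main result is as follows.

**Claim ([1, Theorem 2]).** *Let $l,s,t=\Theta(1)$ and $p_{\max}=o(n^{1/l}/n)$. Suppose that the average edge probability satisfies*
$$\bar p=\frac{12(1+t^{l-1}-s^lt^{l-1})}{s^{3l}t^{2l-1}}\cdot\frac{(\log n)^{1/l}}{n}+\omega\Big(\frac1n\Big).$$
*Then the correct matching minimizes the CAD at level $l$ with probability tending to 1.*

Does this Claim have a simple proof? As stated it has no proof, so we determine what can be proved in its place. Our contributions are as follows.

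1. We disprove the Claim (Proposition 1). For $l\ge2$, two isolated edges of an Erdős–Rényi network produce a matching strictly better than the correct one. For $l=1$, the Claim fails on some inhomogeneous networks. A remark in [1] anticipates the latter problem and suggests replacing $\bar p$ by the least edge probability $p_{\min}$.

2. For $l=1$, we prove that repaired statement in full, with a smaller constant (Theorem 1). The proof is one Chernoff bound followed by one first-moment count.

3. For $l\ge2$, we bound the number of mismatched nodes, assuming the Claim's bound on $p_{\max}$ and diverging expected degrees of the same order (Theorem 2). For such networks this gives almost exact matching at the density of the Claim, and exact matching above a logarithmic threshold. The threshold is sharp on Erdős–Rényi networks, and the assumption of comparable degrees cannot simply be dropped.

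## II. Related Works

Pedarsani and Grossglauser [2] introduced the edge sampling model, and Kazemi et al. [3] added node sampling. For Erdős–Rényi networks without node sampling, the exact matching threshold is due to Cullina and Kiyavash [4], [5] and Wu et al. [6]. Their proofs decompose a permutation of node pairs into cycles and estimate generating functions. We need neither step, although those works also cover regimes that we do not, such as vanishing $s$. The converse in [4] already rules out a *unique* correct minimizer at sublogarithmic degree. Proposition 1 shows that allowing ties does not rescue the Claim.

Cullina et al. [7] obtained almost exact matching at diverging degree with a $k$-core estimator. The result closest to our Theorem 1 is that of Rácz and Sridhar [8]. They analyze this estimator under the same degree condition as ours, with $t=1$ and $p_{\max}\le n^{-\alpha+o(1)}$ for some $\alpha>1/2$. Mossel and Xu [9] use the growth of multi-hop neighborhoods in seeded matching. We know of no earlier valid recovery guarantee for the CAD minimizer with $l\ge2$.

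Several of our ideas are borrowed. Summing agreements over mismatched nodes follows [7], and bounding correct and wrong scores separately follows [6]. Controlling wrong matchings through the overlap of a common supergraph with itself appears in Vassaux [10]. The count in Theorem 1 is the disjointness argument of Erdős and Tetali [11]. The random subset in Appendix B is the standard decoupling device [12, Section 6.1], and Huang et al. [13] also use a random cut in graph matching.

## III. Network Model and Problem Formulation

### A. Network Model

The underlying network $G$ has node set $V=\{1,\dots,n\}$ and contains each pair $uv$ with probability $p_{uv}$, where $p_{uu}=0$. The network $G_A$ keeps each edge of $G$ with probability $s$. A set $W$ keeps each node with probability $t$, and the network $G_B$ on $W$ keeps each edge of $G[W]$ with probability $s$. Thus every pair carries three coins and every node carries one. All coins are independent.

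Throughout, $l$ is fixed and $s,t\in(0,1]$ are bounded away from zero. We write
$$p_{\max}=\max_{u,v}p_{uv},\quad d_u=\sum_vp_{uv},\quad d=\min_ud_u,\quad D=\max_ud_u,\quad \lambda=s^2td .$$
The abbreviation w.h.p. means with probability tending to 1. Inequalities are asserted for all large $n$, uniformly over nodes and matchings.

### B. Problem Formulation of De-anonymization

A *matching* is an injection $\pi:W\to V$. The correct matching is $\pi_0(u)=u$.

**Definition 1 (Collective adjacency disagreement [1]).** *Let $A^{(i)}$ and $B^{(i)}$ be the 0–1 matrices marking the pairs at distance exactly $i$ in $G_A$ and $G_B$. Let $P$ be the $V\times W$ matrix with ones at the entries $(\pi(u),u)$ and zeros elsewhere. The CAD at level $l$ is*
$$\Gamma^{(l)}_\pi=\sum_{i=1}^l\big\|A^{(i)}-PB^{(i)}P^T\big\|_F^2 .$$

**Definition 2 (Agreement).** *A pair $uv$ of distinct nodes of $W$ agrees under $\pi$ if*
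$$\operatorname{dist}_{G_B}(u,v)=\operatorname{dist}_{G_A}(\pi(u),\pi(v))\le l .$$
*The number of agreeing pairs that contain $u$ is denoted by $h_u(\pi)$.*

Expanding the squares shows that $\Gamma^{(l)}_\pi$ equals a quantity independent of $\pi$, minus four times the number of agreeing unordered pairs.

## IV. Conditions for Correct Matching

### A. Preliminary Estimates

For a matching $\pi$, let $M=\{u\in W:\pi(u)\ne u\}$ be its set of *mismatched* nodes, and let $k=|M|$. Given $W$, at most $n^{2k}$ matchings have $k$ mismatched nodes.

Among the pairs meeting $M$, let $a_\pi$ be the number that agree under $\pi$, and $a_0$ the number that agree under $\pi_0$. All other pairs behave identically under the two matchings, so
$$\Gamma^{(l)}_\pi-\Gamma^{(l)}_{\pi_0}=4(a_0-a_\pi).\tag{1}$$
Call $\pi$ a *rival* if $\pi\neq\pi_0$ and $\Gamma^{(l)}_\pi\le\Gamma^{(l)}_{\pi_0}$. Every rival satisfies
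$$\frac12\sum_{u\in M}h_u(\pi_0)\le a_0\le a_\pi\le\sum_{u\in M}h_u(\pi).\tag{2}$$

We use the standard Chernoff bounds for a sum $X$ of independent $[0,1]$-valued variables. If $\mathbb E X\le\mu$ and $x>0$, then
$$\Pr(X\ge x)\le(e\mu/x)^x.\tag{3}$$
If $\mathbb EX\ge\mu$ and $0<\delta<1$, then $\Pr(X\le\delta\mu)\le e^{-(1-\delta+\delta\log\delta)\mu}$. Hence for every $\gamma\in(0,1)$ there is $\delta(\gamma)>0$ such that $\mathbb EX\ge\mu$ implies
$$\Pr\big(X\le\delta(\gamma)\mu\big)\le e^{-(1-\gamma)\mu}.\tag{4}$$

### B. Failure of the Claimed Condition

**Proposition 1.** *Fix $s\in(0,1)$ and $t\in(0,1]$. Let $U\subseteq V$ have size $m\to\infty$. Suppose that $p_{uv}=q$ inside $U$, where $1\le mq\le\frac12\log m$, and that $p_{uv}=0$ between $U$ and $V\setminus U$. Then w.h.p. some matching $\pi$ has $\Gamma^{(l)}_\pi=\Gamma^{(l)}_{\pi_0}-4$ for every $l\ge 1$.*

*Proof.* Let $X$ count the two-node components of $G$ that lie in $U\cap W$ and whose edge is in $G_A$ but not in $G_B$. Each pair in $U$ is counted with probability
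$$\theta=t^2s(1-s)q(1-q)^{2m-4},$$
so $\mathbb EX=\Theta(m^2q\,e^{-2mq})\to\infty$. Two distinct pairs that share a node are never both counted. Two disjoint pairs are both counted with probability $\theta^2(1-q)^{-4}$. Thus $\operatorname{Var}X\le\mathbb EX+o((\mathbb EX)^2)$, and by Chebyshev's inequality such a component $xy$ exists w.h.p.

By symmetry, w.h.p. there is also a component $x'y'$ in $U\cap W$ whose edge is in $G_B$ but not in $G_A$. Let $\pi$ exchange $x$ with $x'$ and $y$ with $y'$, fixing all other nodes. No pair meeting these four nodes agrees under $\pi_0$. Exactly one, namely $x'y'$, agrees under $\pi$. Now apply (1). □

For $l\ge2$, take $U=V$ and $q=(\log n)^{2/3}/n$. All hypotheses of the Claim hold, even with $p_{\min}$ in place of $\bar p$, yet its conclusion fails w.h.p.

For $l=1$, take $m=\lfloor n/2\rfloor$, $q=1/m$, and edge probability $(\log n)^2/n$ inside $V\setminus U$. Then $\bar p\sim(\log n)^2/(4n)$, and the Claim fails again.

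**Remark.** The proof in [1] applies a tail bound for independent summands, its Eqn. (11), to multi-hop indicators. These are strongly dependent: deleting the few edges at a node destroys all of its multi-hop relations at once.

### C. Condition for Correct Matching With $l=1$

**Theorem 1.** *Suppose that $p_{\max}=o(1)$ and $\lambda\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$. Then w.h.p. $\pi_0$ is the unique minimizer of $\Gamma^{(1)}_\pi$.*

*Proof.* We first show that every node has many agreements under $\pi_0$, and then that no wrong matching can replace them.

*1) The correct matching.* Given $u\in W$, the variable $h_u(\pi_0)$ is a sum of independent indicators with mean $s^2td_u\ge\lambda$. Choose $\gamma$ with $(1-\gamma)(1+\epsilon)>1$. By (4) and a union bound, there is a constant $c>0$ such that w.h.p.
$$h_u(\pi_0)\ge cd_u\quad\text{for all }u\in W.\tag{5}$$

*2) The wrong matchings.* Condition only on $W$, which is independent of $G$. Fix $\pi\ne\pi_0$ and put $m=\sum_{u\in M}d_u\ge k\log n$.

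Suppose that (5) holds and $\pi$ is a rival. By (2), at least $cm/2$ pairs $f\subseteq W$ meeting $M$ have both $f$ and $\pi(f)$ in $G$. At most $k=o(m)$ of them satisfy $\pi(f)=f$, since such a pair is $\{u,\pi(u)\}$ with $u\in M$. Select greedily from the others, discarding the image and any preimage of each selected pair. This yields $r=\lceil cm/7\rceil$ pairs for which $f_1,\pi(f_1),\dots,f_r,\pi(f_r)$ are $2r$ distinct edges of $G$.

Distinct edges are independent. With $f$ ranging over the pairs in $W$ that meet $M$, the probability that such a family exists is therefore at most
$$\frac1{r!}\Big(\sum_fp_f\,p_{\pi(f)}\Big)^r\le\Big(\frac{e\,p_{\max}m}{r}\Big)^r\le\Big(\frac{7e\,p_{\max}}{c}\Big)^r\le n^{-3k}.$$
The last step uses $p_{\max}\to0$ and $r\ge (c/7)k\log n$. Summing over matchings gives $\sum_{k\ge1}n^{2k}n^{-3k}=o(1)$. □

**Remark.** With $p_{\min}$ in place of $\bar p$, the hypothesis of the Claim at $l=1$ gives $\lambda\ge(12-o(1))\log n$. Theorem 1 therefore contains the repaired one-hop statement of [1].

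### D. General Condition for Correct Matching With $l\ge2$

**Theorem 2.** *Fix $l\ge2$ and $\epsilon\in(0,1)$. Suppose that $p_{\max}=o(n^{1/l}/n)$, $d\to\infty$ and $D=O(d)$.*

*(a) W.h.p. every matching with $\Gamma^{(l)}_\pi\le\Gamma^{(l)}_{\pi_0}$, and hence every minimizer, has at most $ne^{-(1-\epsilon)\lambda}$ mismatched nodes.*

*(b) If also $\lambda\ge(1+\epsilon)\log n$, then w.h.p. $\pi_0$ is the unique minimizer of $\Gamma^{(l)}_\pi$.*

Put $K=5D$, and call a node *heavy* if its degree in $G$ exceeds $K$. Let $R$ count the oriented paths in $G$ that have between 1 and $l$ edges and contain a heavy node. The two steps of the previous proof now become Lemmas 1 and 2, which are stated below and proved in the appendices.

*Proof.* Take $c$ from Lemma 1 with $\gamma=\epsilon/2$, and let $b$ count the nodes $u\in W$ with $h_u(\pi_0)<cK^l$. By (2) and Lemma 2 with $\eta=c/4$, w.h.p. every rival satisfies
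$$\tfrac12(k-b)\,cK^l\le\tfrac c4\,kK^l+2R,\qquad\text{that is,}\qquad k\le2b+\frac{8R}{cK^l}.$$
The last expression does not depend on $\pi$. By the two lemmas and $D\ge\lambda$, its mean is $O(ne^{-(1-\epsilon/2)\lambda})$. Since $\lambda\to\infty$, Markov's inequality gives (a).

For (b), apply (a) with an $\epsilon'$ such that $(1-\epsilon')(1+\epsilon)>1$. The bound on $k$ is then less than 1, so there is no rival. □

**Lemma 1.** *Under the hypotheses of Theorem 2, for each fixed $\gamma\in(0,1)$ there is a constant $c>0$ such that every node $u$ satisfies*
$$\Pr\big(h_u(\pi_0)<cK^l\mid u\in W\big)\le2l\,e^{-(1-\gamma)\lambda}.$$

**Lemma 2.** *Under the same hypotheses, $\mathbb ER=O(nK^le^{-D})$. Moreover, for each fixed $\eta>0$, w.h.p. every matching satisfies*
$$\sum_{u\in M}h_u(\pi)\le\eta\,kK^l+2R.$$

**Remark (the threshold is sharp).** Fix $s,t$, and let all edge probabilities equal $p$. The converse in [4, Theorem 2] concerns two $s$-samples of an Erdős–Rényi network on $m$ nodes, one of them relabeled uniformly at random. It states that if $mps^2\le\log m-\omega(1)$, every estimator finds the relabeling with probability $o(1)$.

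Given $W$, the networks $G_A[W]$ and $G_B$ are two such samples, with $m=(t+o(1))n$ w.h.p. The other edges of $G_A$ are independent of them. So if $\lambda\le(1-\epsilon)\log n$, then at any level $l$ the probability that $\pi_0$ is the unique minimizer tends to 0.

**Remark (the hypothesis $D=O(d)$ cannot be dropped).** Let $l=2$, $t=1$ and $s=1/2$. Let $p_{uv}=(\log n)^2/n$, except that $p_{1v}=n^{-2/3}$. All other hypotheses of Theorem 2(b) hold. W.h.p. every node other than 1 has degree $O(\log^2n)$, while node 1 has $\Theta(n^{1/3})$ neighbors of each of three kinds: in $G_A$ only, in $G_B$ only, and in both.

Let $\pi$ exchange a neighbor $y$ of the first kind with a neighbor $x$ of the second. The balls of radius 2 around $x$ in $G_A$ and around $y$ in $G_B$ have $O(\log^4n)$ nodes, so $a_0=O(\log^4n)$. Under $\pi$, the pair $xv$ agrees for every $v$ of the third kind that is adjacent in $G$ to neither $x$ nor $y$. Hence $a_\pi=\Omega(n^{1/3})$, and by (1) $\pi_0$ is not a minimizer.

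## V. Conclusion

Multi-hop relations do not lower the threshold for exact matching on Erdős–Rényi networks, and the main theorem of [1] is false as stated. Under the hypotheses of Theorems 1 and 2, however, CAD minimization attains the optimal first-order threshold for these networks at every fixed level. For $l\ge2$ it still identifies almost all of their nodes at the sparser densities considered in [1]. These results concern the exact minimizer and give no guarantee for the algorithms of [1].

## Appendix A: Proof of Lemma 1

Put $\rho=p_{\max}K^{l-1}$. Since $K\le5np_{\max}$, we have $\rho\le5^{l-1}(np_{\max})^l/n\to0$.

Condition on $u\in W$, and let $N_i$ be the set of nodes at distance $i$ from $u$ in $G$. Put $L_0=\{u\}$. Let $L_{i+1}$ consist of the nodes of $N_{i+1}\cap W$ that are joined to $L_i$ by an edge present in both $G_A$ and $G_B$. Sampling cannot shorten distances, so every node of $L_l$ is at distance exactly $l$ from $u$ in both networks. Thus $h_u(\pi_0)\ge|L_l|$.

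Let $\delta=\delta(\gamma/2)$ be as in (4). Call level $i$ *good* if
$$|N_i|\le K^i\quad\text{and}\quad|L_i|\ge(\delta\lambda/2)^i.$$
Level 0 is good. For $i<l$, reveal the coins of the pairs meeting $N_0\cup\dots\cup N_{i-1}$ and of the nodes in $T=N_0\cup\dots\cup N_i$. Suppose that levels $0,\dots,i$ are good.

Whether a node $v\notin T$ belongs to $N_{i+1}$ or $L_{i+1}$ depends only on the unrevealed coins of $v$ and of the pairs between $v$ and $N_i$. Conditionally, each of $|N_{i+1}|$ and $|L_{i+1}|$ is therefore a sum of independent indicators.

The mean of $|N_{i+1}|$ is at most $DK^i$. By (3), it exceeds $K^{i+1}$ with probability at most $(e/5)^{K}\le e^{-D}\le e^{-\lambda}$.

For $v\notin T$, put $x_v=s^2\sum_{w\in L_i}p_{vw}\le\rho$. Then $v\in L_{i+1}$ with probability at least $t(1-e^{-x_v})\ge(1-\rho)tx_v$. As $|T|\le2K^{l-1}$, the mean of $|L_{i+1}|$ is at least
$$(1-\rho)\,s^2t\,(d-2\rho)\,|L_i|\ge(1-\gamma/2)\lambda|L_i|.$$
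By (4) and $|L_i|\ge1$, the probability that $|L_{i+1}|<(\delta\lambda/2)|L_i|$ is at most $e^{-(1-\gamma)\lambda}$.

Hence all levels up to $l$ are good except with probability at most $2l\,e^{-(1-\gamma)\lambda}$. Finally, $(\delta\lambda/2)^l\ge cK^l$ for a constant $c>0$, because $D=O(d)$. □

## Appendix B: Proof of Lemma 2

The quantity $\rho=p_{\max}K^{l-1}$ satisfies
$$K\log(1/\rho)=\omega(\log n).\tag{6}$$
When $K\ge\log n$, this follows from $\rho\to0$. When $K<\log n$, it follows from $K\to\infty$ and $\rho\le n^{-1/2}(\log n)^l$, which uses $l\ge2$.

*1) Heavy nodes.* The expected number of oriented paths with $j$ edges is at most $nD^j$. Given that a path is present, a node on it is heavy only if it has more than $K-2\ge4D$ further edges. By (3), this has probability at most $(e/4)^{4D}\le e^{-D}$. Therefore
$$\mathbb ER\le\sum_{j=1}^l(j+1)\,nD^je^{-D}=O(nK^le^{-D}).$$

*2) A sum with independent terms.* Condition on $W$. Fix $\pi\ne\pi_0$ and $S\subseteq M$. Obtain $G_S$ from $G-S$ by deleting every node whose degree in $G-S$ exceeds $K$. For $u\in S$ and $w\in V\setminus S$, let $z_{uw}$ count the nodes $v\in W$ for which $G_S$ contains both

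- a path with $l-1$ edges from $w$ to $v$, and
- a path with $l$ edges from $\pi(u)$ to $\pi(v)$.

Degrees in $G_S$ are at most $K$, so $z_{uw}\le K^{l-1}$. For a given $u$ there are at most $K^l$ choices of $v$, and then at most $K^{l-1}$ choices of $w$. Thus $\sum_wz_{uw}\le K^{2l-1}$. Put
$$Z_S=\sum_{u\in S,\ w\notin S}z_{uw}\,\mathbf 1_{\{uw\in G\}}.$$
The weights are determined by $G-S$, and the indicators are independent of $G-S$ and of each other. Given $G-S$, the variable $Z_S/K^{l-1}$ is therefore a sum of independent $[0,1]$-valued terms. Its mean is at most $kp_{\max}K^l=\rho kK$.

Let $\beta=\eta/(2\cdot4^{l+1})$. By (3) and (6),
$$\Pr\big(Z_S\ge\beta kK^l\big)\le(e\rho/\beta)^{\beta kK}\le n^{-3k}.$$
For each $k\ge1$ there are at most $(2n^2)^k$ choices of $(\pi,S)$. So w.h.p.
$$Z_S<\beta kK^l\quad\text{for all }\pi\ne\pi_0\text{ and all }S\subseteq M.\tag{7}$$

*3) Reduction to that sum.* Fix networks satisfying (7) and a matching $\pi\ne\pi_0$. The sum $\sum_{u\in M}h_u(\pi)$ counts the ordered agreeing pairs $(u,v)$ with $u\in M$. For each such pair, choose a shortest path $Q$ from $u$ to $v$ in $G_B$ and a shortest path $Q'$ from $\pi(u)$ to $\pi(v)$ in $G_A$. These are paths in $G$ of the same length, which is at most $l$.

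Either path determines $(u,v)$, so at most $2R$ pairs have a heavy node on $Q\cup Q'$. Discard them.

From a given node, at most $2K^{l-1}$ nodes can be reached by paths with fewer than $l$ edges and no heavy node. So at most $2kK^{l-1}$ of the remaining pairs have paths shorter than $l$. Likewise, at most $2kK^{l-1}$ have $u\in Q'$: since $u\ne\pi(u)$, the part of $Q'$ from $u$ to $\pi(v)$ has fewer than $l$ edges. Discard both kinds, and let $F$ be the number of pairs left.

Now choose $S\subseteq M$ uniformly at random. For each pair left, $Q\cup Q'$ has at most $2l+2$ nodes, so $S$ meets it in exactly $\{u\}$ with probability at least $4^{-(l+1)}$. In that case both $Q-u$ and $Q'$ lie in $G_S$. If $uw$ is the first edge of $Q$, then $v$ is counted in $z_{uw}$, and the pair contributes one to $Z_S$.

Averaging over $S$ and using (7) gives $F\le4^{l+1}\beta kK^l=\eta kK^l/2$. Since $K\to\infty$,
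$$\sum_{u\in M}h_u(\pi)\le2R+4kK^{l-1}+\tfrac\eta2\,kK^l\le2R+\eta\,kK^l.\qquad\square$$
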